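\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}^3}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bfseries Temporal Lifting as a Single Substitution:\\[1mm]
A Corrected Equivalence Theorem for Navier--Stokes Flows}

\vspace{8mm}
\small
\begin{minipage}{0.85\textwidth}
\textbf{Abstract.} We give a short proof of Camlin's Temporal Lift Equivalence
Theorem for the Navier--Stokes equations on $\T$, after one necessary correction.
As printed, the theorem is false: the coefficient of $\partial_\tau U$ must be
$1/\varphi'$ instead of $\varphi'$, and a shear flow rules out every other choice.
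We prove the corrected theorem, and its converse, under the original hypotheses.
Once the equations are written as balances between two times, the classical
equation, the weak equation, the energy inequality and the regularity criteria
all transform by one substitution in a one-dimensional integral. No test
function has to be transformed.

\vspace{3mm}
\noindent\textbf{MSC 2020 codes:} 35Q30; 76D05.
\end{minipage}
\end{center}

\vspace{5mm}
\tableofcontents

\section{Introduction}

A solution $(u,p)$ of the incompressible Navier--Stokes equations on
$\T=\R^3/\mathbb{Z}^3$ can be followed on a new clock $\tau$, related to physical
time by $t=\varphi(\tau)$. Camlin~\cite{camlin} calls this \emph{temporal lifting}.
Which system governs $U(x,\tau)=u(x,\varphi(\tau))$ and
$P(x,\tau)=p(x,\varphi(\tau))$, and which properties of the flow survive?

Theorem~3.1 of~\cite{camlin} asserts that if $0<c\le\varphi'\le C$, then the
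solution class, the energy structure and the regularity criteria survive, and
\begin{equation}\label{eq:printed}
\varphi'(\tau)\,\partial_\tau U+(U\cdot\nabla)U+\nabla P-\nu\Delta U=0 .
\end{equation}
This statement cannot be proved as it stands. Section~\ref{sec:validation} gives a
smooth solution for which~\eqref{eq:printed} fails unless $\varphi'\equiv1$. We
prove the theorem with $1/\varphi'$ in place of $\varphi'$ in~\eqref{eq:printed},
keeping its hypotheses and its other conclusions. One may instead
keep~\eqref{eq:printed} and change the definition of $U$. That version follows
too (Remark~\ref{rem:printed}).

\subsection{Temporal Lifting and Earlier Work}

Changes of clock are a classical device, associated with Sundman's work on the
three-body problem~\cite{sundman}. For an ordinary differential equation they
multiply the vector field by $dt/d\tau$; see~\cite{carinena}, and
see~\cite{caldana,standridge} for applications to stiff neural ODEs. The corrected
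lifted system is an instance of this known rule.

The only earlier argument we know for the equivalence theorem itself is the one
in~\cite{camlin}. It composes a space--time test function with $\varphi$,
differentiates the composite, changes variables, and identifies the result as a
new weak formulation. The error enters in these steps: the chain-rule factor is
inverted and the Jacobian is dropped. The argument can be repaired, but the
steps can also be avoided.

\subsection{Motivation for the Proof}

We use the standard description of weak solutions by test functions that do not
depend on time; see Galdi~\cite[Section~2]{galdi}. Every equation or inequality
defining a solution then compares the increment of one function of the state with
the time integral of another. A change of clock leaves the increment alone and
puts the weight $\varphi'$ in the integral.

Camlin already treats the energy inequality and the $L^r_tL^q_x$ norms by this
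substitution. Our simplification is that the same step yields the equation, weak
or classical, so the transformation of test functions and the separate chain-rule
computation disappear. The theorem is elementary, and we claim no new tool. We
also prove its assertion about degenerate clocks, which the proof
in~\cite{camlin} does not address.

\section{Preliminaries}

\subsection{Function Spaces and Navier--Stokes Equations}

Let $L^2_{\mathrm{div}}$ be the space of divergence-free fields in $L^2(\T)^3$,
with inner product $\langle\cdot,\cdot\rangle$. We set $\|\nabla v\|_{L^2}=\infty$
if $v\notin H^1$. Fix $\nu>0$ and $0<T\le\infty$. For a smooth coefficient $a(t)$,
positive unless stated otherwise, consider
\begin{equation}\label{eq:NSa}
\partial_t v=a(t)\,F(v,\pi),\qquad \nabla\cdot v=0,\qquad
F(v,\pi):=\nu\Delta v-(v\cdot\nabla)v-\nabla\pi .
\end{equation}
The Navier--Stokes equations are the case $a\equiv1$. The system is
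\emph{uniformly parabolic} if its diffusivity $\nu a$ stays between two positive
constants.

For a smooth divergence-free field $w=w(x)$ put
$B_w(v):=\int_{\T}(v\otimes v:\nabla w+\nu\,v\cdot\Delta w)\,dx$. With
$[A]_{t_0}^{t_1}:=A(t_1)-A(t_0)$ and $0\le t_0\le t_1<T$, the three balances
of~\eqref{eq:NSa} are
\begin{align}
\big[v(x,\cdot)\big]_{t_0}^{t_1}
  &=\int_{t_0}^{t_1}F(v,\pi)(x,t)\;a(t)\,dt, \label{eq:classical}\\
\big[\langle v,w\rangle\big]_{t_0}^{t_1}
  &=\int_{t_0}^{t_1}B_w(v(t))\;a(t)\,dt, \label{eq:weak}\\
\big[-\tfrac12\|v\|_{L^2}^2\big]_{t_0}^{t_1}
  &\ge\int_{t_0}^{t_1}\nu\|\nabla v(t)\|_{L^2}^2\;a(t)\,dt. \label{eq:energy}
\end{align}

A \emph{classical solution} is a pair $(v,\pi)$ with $\nabla\cdot v=0$ and with
$v,\nabla v,\nabla^2v,\nabla\pi$ continuous that satisfies~\eqref{eq:NSa}
pointwise, or equivalently~\eqref{eq:classical} for all $x,t_0,t_1$.

A \emph{Leray--Hopf solution}~\cite{leray,hopf} is a weakly continuous curve
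$v:[0,T)\to L^2_{\mathrm{div}}$ that satisfies~\eqref{eq:weak} for all
$w,t_0,t_1$, and~\eqref{eq:energy} for $t_0=0$ and all $t_1$. By~\eqref{eq:energy}
it lies in $L^\infty(0,T;L^2)\cap L^2_{\mathrm{loc}}([0,T);H^1)$ and attains $v(0)$
strongly. Some authors also require~\eqref{eq:energy} for almost every $t_0$ and
all $t_1\ge t_0$. Our proof covers both conventions. The pressure is recovered at
each time from $-\Delta\pi=\partial_i\partial_j(v_iv_j)$, which does not involve $a$.

\begin{remark}[Space--Time Test Functions]
For completeness we recall why, for a weakly continuous curve, \eqref{eq:weak} is
equivalent to
\[
\langle v(0),\psi(0)\rangle
+\int_0^T\big(\langle v,\partial_t\psi\rangle+a\,B_{\psi(t)}(v)\big)\,dt=0
\]
for all divergence-free $\psi\in C_c^\infty(\T\times[0,T))^3$. For products
$\psi=\eta(t)w(x)$, both conditions say that the continuous function
$\langle v,w\rangle$ has the locally bounded weak derivative $aB_w(v)$. The partial
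Fourier sums in $x$ of a general $\psi$ are finite sums of such products, and they
converge uniformly with all derivatives. No change of clock is involved here.
\end{remark}

\subsection{Temporal Lifting}

Let $\varphi\in C^\infty(\R)$ satisfy $0<c\le\varphi'\le C<\infty$. It is a
diffeomorphism of $\R$, and we place the origin of $\tau$ so that $\varphi(0)=0$.
With $\tilde T:=\varphi^{-1}(T)\in(0,\infty]$, the lift of $(u,p)$ is
\begin{equation}\label{eq:lift}
U(x,\tau):=u(x,\varphi(\tau)),\qquad P(x,\tau):=p(x,\varphi(\tau)),
\qquad 0\le\tau<\tilde T .
\end{equation}
Our one tool is the substitution rule: for $g$ integrable, or measurable and
nonnegative,
\begin{equation}\label{eq:sub}
\int_{\varphi(\tau_0)}^{\varphi(\tau_1)}g(t)\,dt
=\int_{\tau_0}^{\tau_1}g(\varphi(\tau))\,\varphi'(\tau)\,d\tau .
\end{equation}
Applied to indicator functions, it shows that $\varphi$ and $\varphi^{-1}$ preserve
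null sets.

\section{Main Theorem}

\begin{theorem}[Temporal Lift Equivalence, Corrected]\label{thm:main}
Let $\varphi$, $U$ and $P$ be as in~\eqref{eq:lift}.
\begin{enumerate}
\item[(a)] The field $u$ is a Leray--Hopf (resp.\ classical) solution of the
Navier--Stokes equations on $[0,T)$ if and only if $U$ is a solution of the same
kind on $[0,\tilde T)$, with the same initial datum, of
\begin{equation}\label{eq:lifted}
\frac{1}{\varphi'(\tau)}\,\partial_\tau U+(U\cdot\nabla)U+\nabla P-\nu\Delta U=0,
\qquad\nabla\cdot U=0,
\end{equation}
that is, of~\eqref{eq:NSa} with $a=\varphi'$. The energy inequality becomes
\begin{equation}\label{eq:lifted-energy}
\tfrac12\|U(\tau)\|_{L^2}^2
+\nu\int_0^\tau\|\nabla U(\sigma)\|_{L^2}^2\,\varphi'(\sigma)\,d\sigma
\le\tfrac12\|U(0)\|_{L^2}^2 .
\end{equation}

\item[(b)] Regularity criteria are preserved. For every measurable
$g:[0,T)\to[0,\infty]$, every interval $J\subset[0,\tilde T)$ and every
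$0<r\le\infty$,
\begin{equation}\label{eq:norms}
c^{1/r}\|g\circ\varphi\|_{L^r(J)}
\le\|g\circ\varphi\|_{L^r(J,\,\varphi'd\tau)}
=\|g\|_{L^r(\varphi(J))}
\le C^{1/r}\|g\circ\varphi\|_{L^r(J)} .
\end{equation}
In particular the Prodi--Serrin~\cite{prodi,serrin} and
Beale--Kato--Majda~\cite{bkm} conditions,
\[
u\in L^r(0,T;L^q)\quad\big(\tfrac2r+\tfrac3q\le1\big),
\qquad\qquad\nabla\times u\in L^1(0,T;L^\infty),
\]
each hold if and only if they hold for $U$ on $(0,\tilde T)$. Moreover $U$ is
bounded, or smooth, near $(x,\tau)$ exactly when $u$ is so near
$(x,\varphi(\tau))$, and $U$ continues classically past $\tilde T$ exactly when $u$
continues classically past $T$.

\item[(c)] If the bounds on $\varphi'$ are dropped, any finite time $T$, singular
or not, can be moved to $\tau=\infty$. The lifted system is not uniformly parabolic
when $\inf\varphi'=0$ or $\sup\varphi'=\infty$, and every clock that moves $T$ to
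infinity has $\inf\varphi'=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write any one of the balances \eqref{eq:classical}--\eqref{eq:energy} for $u$,
with $a=1$, between the times $\varphi(\tau_0)$ and $\varphi(\tau_1)$. Write the same
balance for $U$, with $a=\varphi'$, between $\tau_0$ and $\tau_1$. The left sides are
equal by~\eqref{eq:lift}, and the right sides are equal by~\eqref{eq:sub}. So one
holds exactly when the other does. The remaining requirements (continuity, zero
divergence, the initial datum, and ``almost every $t_0$'') are unaffected, because
$\varphi$ is a homeomorphism of the time axis that fixes $0$ and preserves null sets
in both directions.

(b) For $r<\infty$, \eqref{eq:norms} is~\eqref{eq:sub} for $g^r$ together with
$c\le\varphi'\le C$. For $r=\infty$ it is the preservation of null sets. The two
named conditions are the cases $g(t)=\|u(t)\|_{L^q}$ and
$g(t)=\|\nabla\times u(t)\|_{L^\infty}$. Local regularity is preserved since
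$(x,\tau)\mapsto(x,\varphi(\tau))$ is a diffeomorphism. The statement on continuation
is (a) on a longer interval.

(c) The clock $\varphi(\tau)=T(1-e^{-\tau})$ maps $[0,\infty)$ diffeomorphically onto
$[0,T)$, and the proof of (a) applies to it unchanged. The lifted diffusivity is
$\nu\varphi'$, which gives the claim on parabolicity. Finally, a clock that moves $T$
to infinity has $\int_0^\infty\varphi'\,d\tau=T<\infty$, so $\inf\varphi'=0$.
\end{proof}

\begin{remark}[The Meaning of ``All Regularity Criteria'']\label{rem:all}
This phrase is not defined in~\cite{camlin}, whose proof treats $L^r_tL^q_x$ norms.
By the theorem, lifting is a bijection between solutions that preserves regular
points. Hence any criterion at all transfers on substituting
$u(t)=U(\varphi^{-1}(t))$, and no lift with $c\le\varphi'\le C$ removes a singularity.

The constants come from~\eqref{eq:norms}, where $g$ is arbitrary. It may be any
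spatial norm of the velocity, vorticity or pressure, a localized or logarithmically
weighted quantity, or the indicator of a level set of one of these. The last choice
covers Lorentz norms in time. The choice $g=1$ gives
$c(\tilde T-\tau)\le T-\varphi(\tau)\le C(\tilde T-\tau)$, which covers power-law
blowup rates. In criteria containing time derivatives, $\partial_t$ becomes
$(1/\varphi')\partial_\tau$.
\end{remark}

\begin{remark}[Keeping the Printed Equation]\label{rem:printed}
Put $\theta(\tau):=\int_0^\tau d\sigma/\varphi'(\sigma)$, so that
$1/C\le\theta'\le1/c$ and $1/\theta'=\varphi'$. Theorem~\ref{thm:main}, applied to
$\theta$, shows that $u(x,\theta(\tau))$ and $p(x,\theta(\tau))$
solve~\eqref{eq:printed} exactly as printed. The other conclusions then hold with
weight $1/\varphi'$ and constants $1/C$, $1/c$.
\end{remark}

\section{Validation on an Exact Solution}\label{sec:validation}

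We show that the correction is forced. Let $\lambda:=4\pi^2\nu$ and
\[
u(x,t):=e^{-\lambda t}\,(\sin 2\pi x_2,\,0,\,0),\qquad p:=0 .
\]
Then $\nabla\cdot u=0$, $(u\cdot\nabla)u=0$ and $\partial_tu=-\lambda u=\nu\Delta u$.
So $u$ is a smooth solution, and hence also a Leray--Hopf solution, with datum in
every $H^s$. Its lift satisfies $\partial_\tau U=-\lambda\varphi'U$. For any
coefficient $b(\tau)$, therefore,
\[
b\,\partial_\tau U+(U\cdot\nabla)U+\nabla P-\nu\Delta U=\lambda\,(1-b\,\varphi')\,U .
\]
This vanishes only for $b=1/\varphi'$. The printed choice $b=\varphi'$ leaves the
residual $\lambda(1-\varphi'^2)U$, which equals $-3\lambda U$ for the admissible clock
$\varphi(\tau)=2\tau$. The residual is smooth and divergence-free, so no other
pressure can absorb it, and divergence-free test functions detect it.
Thus~\eqref{eq:printed} fails, both classically and weakly, unless $\varphi'\equiv1$
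on $[0,\tilde T)$.

The same flow shows that the rule for time derivatives in Remark~\ref{rem:all} is
needed. The clocks $\varphi_n(\tau)=\tau+\sin(n\tau)/(2n)$ all have $c=\frac12$ and
$C=\frac32$, yet
\[
\partial_\tau^2U=\big(\lambda^2\varphi_n'^2+\tfrac12\lambda n\sin n\tau\big)\,U
\]
is unbounded on $\T\times[0,1]$ as $n\to\infty$. So the plain second derivative in
$\tau$ is not controlled by $u$, $c$ and $C$ alone.

\section{Example Algorithm}

Here is the adaptive procedure of~\cite[Algorithm~1]{camlin} in the present
convention. Let $u$ be a smooth solution, and let $f$ be a smooth function with
$1/C\le f\le1/c$.
\begin{enumerate}
\item Compute the clock $\tau(t)=\int_0^tf\big(\|\nabla u(s)\|_{L^2}^2\big)\,ds$.
\item Let $\varphi$ be the inverse of $t\mapsto\tau(t)$, and define $U,P$
by~\eqref{eq:lift}.
\end{enumerate}
Then $1/\varphi'=f(\|\nabla U\|_{L^2}^2)$, and~\eqref{eq:lifted} is the closed system
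\[
f\big(\|\nabla U\|_{L^2}^2\big)\,\partial_\tau U+(U\cdot\nabla)U+\nabla P-\nu\Delta U=0,
\qquad\nabla\cdot U=0 .
\]
The coefficient of $\partial_\tau U$ is $d\tau/dt$. In~\cite{camlin}, the derivative
of the time map means $d\tau/dt$ in Section~1.2 and in the clock update of the
algorithm, but $dt/d\tau$ in the theorem. This may explain the inverted coefficient.

\begin{thebibliography}{99}

\bibitem{camlin}
J.~Camlin, Temporal lifting as latent-space regularization for continuous-time flow
models in AI systems, arXiv:2510.09805 (2025), revision of 26 January 2026.

\bibitem{sundman}
K.~F.~Sundman, M\'emoire sur le probl\`eme des trois corps, Acta Math. 36 (1913)
105--179.

\bibitem{carinena}
J.~F.~Cari\~nena, E.~Mart\'inez, M.~C.~Mu\~noz-Lecanda, Infinitesimal time
reparametrisation and its applications, arXiv:2202.09581 (2022).

\bibitem{caldana}
M.~Caldana, J.~S.~Hesthaven, Neural ordinary differential equations for model order
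reduction of stiff systems, arXiv:2408.06073 (2024).

\bibitem{standridge}
J.~Standridge, D.~Livescu, P.~Cizmas, Trajectory-optimized time reparameterization for
learning-compatible reduced-order modeling of stiff dynamical systems,
arXiv:2603.16583 (2026).

\bibitem{galdi}
G.~P.~Galdi, An introduction to the Navier--Stokes initial-boundary value problem, in:
Fundamental Directions in Mathematical Fluid Mechanics, Birkh\"auser, Basel, 2000,
pp.~1--70.

\bibitem{leray}
J.~Leray, Sur le mouvement d'un liquide visqueux emplissant l'espace, Acta Math. 63
(1934) 193--248.

\bibitem{hopf}
E.~Hopf, \"Uber die Anfangswertaufgabe f\"ur die hydrodynamischen Grundgleichungen,
Math. Nachr. 4 (1951) 213--231.

\bibitem{prodi}
G.~Prodi, Un teorema di unicit\`a per le equazioni di Navier--Stokes, Ann. Mat. Pura
Appl. 48 (1959) 173--182.

\bibitem{serrin}
J.~Serrin, On the interior regularity of weak solutions of the Navier--Stokes
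equations, Arch. Rational Mech. Anal. 9 (1962) 187--195.

\bibitem{bkm}
J.~T.~Beale, T.~Kato, A.~Majda, Remarks on the breakdown of smooth solutions for the
3-D Euler equations, Comm. Math. Phys. 94 (1984) 61--66.

\end{thebibliography}

\end{document}
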